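# Heavy Nodes in a Small Neighborhood: Nearly Tight Space Bounds for One-Pass Streams With Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Heavy Nodes in a Small Neighborhood (HNSN) problem of Li et al., we are given a bipartite graph $\mathcal G(U,V,E)$ with weights on $V$, and we seek a set $S\subseteq V$ with the largest weight per distinct neighbor. In money laundering detection, the edges are transactions, which arrive over time and may be reversed. We determine, up to polylogarithmic factors, the memory that HNSN requires in one pass over such a stream. For $|U|=|V|=n$, edge amounts of at most $n^3$, and every $1\le\alpha\le\sqrt n$, an $\alpha$-approximation takes $\tilde\Theta(n^2/\alpha^2)$ bits, whether we ask for a solution or only for the optimal value. Our main result is the lower bound for the value: with unit weights, distinguishing optimum $1$ from optimum greater than $\alpha$ requires $\Omega(n^2/(\alpha^2\log^{15}n))$ bits. For finding a solution, we prove an $\Omega(n^2/\alpha^2)$ bound even when the graph is simple throughout the stream. Both bounds are nearly matched by an algorithm that solves HNSN exactly on a sample of $V$.

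**Index Terms**—Dense subgraph discovery, dynamic graph streams, space lower bounds, moment matching.

## I. INTRODUCTION

Li et al. [1] introduced the following problem as a variant of minimum $k$ union. We write $N(S)$ for the set of neighbors of $S$, and $w(S)=\sum_{v\in S}w(v)$.

*Problem 1 (HNSN [1]):* The input is a bipartite graph $\mathcal G(U,V,E)$ with no isolated node in $V$, and weights $w:V\to\mathbb R_{\ge0}$. The goal is to find a nonempty $S\subseteq V$ of maximum *value* $w(S)/|N(S)|$. We denote this maximum by OPT.

They solved HNSN exactly by linear programming and approximately by peeling. All their algorithms keep the graph in memory. In their money laundering application, however, the graph is a record of transfers, which keep arriving and may later be refunded or cleared as legitimate. They leave temporal aspects to future work. We ask how much memory can be saved in this setting by accepting a worse approximation.

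*Model:* Let $|U|=|V|=n$. Each pair $(u,v)$ has an *amount*, initially $0$. An update adds a positive or negative integer to one amount, and all amounts must stay in $\{0,\dots,n^3\}$. The edges of $\mathcal G$ are the pairs whose final amount is positive. This is the strict turnstile model for multigraphs. A stream is *simple* if all amounts stay in $\{0,1\}$.

An algorithm reads the stream once, then receives the weights, and must succeed with probability at least $2/3$. It *$\alpha$-finds* a solution if it outputs a set of value at least $\mathrm{OPT}/\alpha$. It *$\alpha$-estimates* OPT if it outputs a number in $[\mathrm{OPT}/\alpha,\mathrm{OPT}]$. Our lower bounds allow unlimited time and free random bits. Throughout, $n$ is sufficiently large.

*Example 1:* Let $n=3$ and let all weights be $1$. Suppose that $u_1$ pays every node of $V$, $u_2$ pays $v_2$, and $u_3$ pays $v_3$. Then $\mathrm{OPT}=1$. Once the last two payments are reversed, $\mathrm{OPT}=3$.

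*Contributions:* For every $1\le\alpha\le\sqrt n$, we prove the following (see Table I).

1. A sampling algorithm, SampleSolve, both $\alpha$-finds a solution and $\alpha$-estimates OPT in $\tilde O(n^2/\alpha^2)$ bits.
2. Finding requires $\Omega(n^2/\alpha^2)$ bits, even on simple streams with unit weights.
3. Our main result is that estimating is no easier, up to polylogarithmic factors. This bound holds for unit weights, but its streams are not simple.

Thus, a constant-factor estimate needs almost as much memory as the whole graph. With $\tilde O(n)$ bits, the best possible factor is $\tilde\Theta(\sqrt n)$. To our knowledge, the previous lower bound for estimating OPT within a large factor was the $\Omega(n/\alpha^2)$ bound inherited from the densest subgraph problem [2].

**TABLE I. One-pass space in bits, for $1\le\alpha\le\sqrt n$**

| Task | Streams | Weights | Bound |
|---|---|---|---|
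| Finding and estimating | General | Arbitrary | $O((n^2/\alpha^2)\log n+n\log^3n)$ (Theorem 1) |
| Finding | Simple | Unit | $\Omega(n^2/\alpha^2)$ (Theorem 2) |
| Estimating | General | Unit | $\Omega(n^2/(\alpha^2\log^{15}n))$ (Theorem 3) |

*Organization:* Section II presents the algorithm. Sections III and IV prove the two lower bounds. Section V gives applications, Section VI discusses earlier work and the origins of our tools, and Section VII concludes.

## II. SampleSolve ALGORITHM

We use two standard sketches of the vector of amounts at a node $v\in V$.

- The *degree sketch* [3], repeated $O(\log n)$ times, takes $O(\log^3n)$ bits. With probability at least $1-n^{-2}$, it returns $D(v)$ with $|N(\{v\})|\le D(v)\le2|N(\{v\})|$.
- The *$s$-sparse recovery sketch* identifies $U$ with $\{1,\dots,n\}$. For $0\le i<2s$, it stores $\sum_u x_{uv}u^i$ modulo a prime between $n^3$ and $2n^3$, where $x_{uv}$ is the amount. Since Vandermonde matrices are nonsingular, these $O(s\log n)$ bits determine the neighbors of $v$ if there are at most $s$ of them.

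**Algorithm 1: SampleSolve($\alpha$).**

1. Let $q=\min\{1,80/\alpha\}$ and $s=\lceil2n/\alpha\rceil$. Put each $v\in V$ into $V'$ independently with probability $q$. If $|V'|>10qn$, empty $V'$.
2. During the stream, maintain a degree sketch for each $v\in V$ and an $s$-sparse recovery sketch for each $v\in V'$.
3. Recover the neighborhoods of the nodes in $V''=\{v\in V':D(v)\le s\}$.
4. Consider three kinds of candidates: $V$, with score $w(V)/n$; each singleton $\{v\}$, with score $w(v)/D(v)$; and, if $V''\ne\emptyset$, an optimal subset of $V''$, computed by the LP of [1] and scored by its value.
5. Return a candidate of highest score, together with its score.

**Theorem 1:** For $1\le\alpha\le\sqrt n$, SampleSolve $\alpha$-finds a solution and $\alpha$-estimates OPT using $O((n^2/\alpha^2)\log n+n\log^3n)$ bits during the stream.

*Proof:* The space bound follows from $|V'|=O(n/\alpha)$. With probability at least $1-1/n$, all degree sketches are correct. Then no score exceeds the value of its candidate, so it suffices to exhibit a score of at least $\mathrm{OPT}/\alpha$.

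Let $S^*$ be optimal. If $|N(S^*)|\ge n/\alpha$, then $V$ has such a score. If some $v\in S^*$ has $w(v)\ge2w(S^*)/\alpha$, then $\{v\}$ has such a score.

Otherwise, $S^*\cap V'\subseteq V''$. The weight sampled from $S^*$ has mean $qw(S^*)$ and variance at most $2qw(S^*)^2/\alpha$. If $q=1$, all of $S^*$ is sampled. If $q<1$, Chebyshev's inequality shows that the sampled weight is at least $qw(S^*)/2\ge w(S^*)/\alpha$ with probability at least $0.9$. The sample is emptied with probability at most $0.1$. Since $N(S^*\cap V')\subseteq N(S^*)$, the claim follows. □

## III. LOWER BOUND FOR FINDING A SOLUTION

Both lower bounds start by inserting random amounts $x=(x_e)_{e\in U\times V}$. Afterwards, almost everything inside a random rectangle is deleted. Specifically, fix integers $1\le a\le n/2$ and $1\le\tau<n$. Choose $V_0\subseteq V$ of size $a$ and $U_0\subseteq U$ of size $n-\tau$, uniformly and independently, and let $C=U_0\times V_0$.

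Let $M=M(x)$ be a function with at most $2^c$ values. It will be the memory of the algorithm after the insertions. Measuring information in nats, define

$$\iota(C)=\frac1{|C|}\sum_{e\in C}I\big(M;x_e\mid x_{C\setminus\{e\}}\big).$$

The next lemma is a form of the Augmented Bi-Index argument of Dark and Konrad [4].

**Lemma 1:** If the $x_e$ are independent, then $\mathbb E_C\,\iota(C)\le2c/(n\tau)$.

*Proof:* By independence, $I(M;x_e\mid x_A)=H(x_e)-H(x_e\mid M,x_A)$ whenever $e\notin A$. Hence,

$$I(M;x_e\mid x_A)\le I(M;x_e\mid x_{A'})\qquad\text{for }A\subseteq A',\ e\notin A'.\tag{1}$$

Number $U$ and $V$ by independent random permutations, and order the pairs lexicographically. Let $b=n-\tau$. For $i\ge b$ and $j\ge a$, consider the rectangle

$$\{u_1,\dots,u_{b-1},u_i\}\times\{v_1,\dots,v_{a-1},v_j\}$$

with the marked pair $e=(u_i,v_j)$. It is distributed as $C$ with a uniformly random marked pair, and all its other pairs precede $e$. By (1), the term of $e$ in the chain rule for $I(M;x)$ has expectation at least $\mathbb E\,\iota(C)$. There are at least $n\tau/2$ such terms, and $I(M;x)\le c$. □

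**Theorem 2:** For $1\le\alpha\le\sqrt n$, every one-pass algorithm that $\alpha$-finds a solution needs $\Omega(n^2/\alpha^2)$ bits, even on simple streams with unit weights.

*Proof:* Let the $x_e$ be uniform bits, $a=\lfloor n/2\rfloor$, and $\tau=\lfloor n/(100\alpha)\rfloor$. Choose a uniformly random matching $R=\{e_v:v\in V_0\}\subseteq C$ covering $V_0$. The stream inserts every $e$ with $x_e=1$ and then deletes the inserted edges that lie in $C\setminus R$. Fix random bits for which the algorithm succeeds with probability at least $2/3-o(1)$ on this distribution. Its output $S$ is a function of its $c$-bit memory $M$ and of $Y=(C,R,x_{C\setminus R})$.

Since $\tau=\Omega(\sqrt n)$, the following hold with probability $1-o(1)$:

- every node outside $V_0$ has at least $n/3$ neighbors in $U$;
- every node of $V_0$ has at least $\tau/3$ neighbors in $U\setminus U_0$;
- at least $n/5$ nodes $v\in V_0$ have $x_{e_v}=0$.

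The nodes in the last item have all their neighbors in $U\setminus U_0$. Thus $\mathrm{OPT}\ge n/(5\tau)$, and a successful output has value at least $n/(5\tau\alpha)\ge20$. The first item now gives $S\subseteq V_0$, and the second gives $|S|\ge s_0:=n/(15\alpha)$. Also, at most $|N(S)|\le|S|/20$ nodes $v\in S$ have $x_{e_v}=1$.

These three properties of $S$ therefore hold together with probability at least $1/2$. Now replace $x_R$ by fresh uniform bits, keeping $M$ and $Y$. By Hoeffding's inequality, the probability drops to at most $e^{-s_0/3}$. The relative entropy between the two experiments is $I(M;x_R\mid Y)$, so data processing gives

$$I(M;x_R\mid Y)\ge s_0/6-\ln2.$$

On the other hand, the chain rule, (1), and Lemma 1 give

$$I(M;x_R\mid Y)\le a\,\mathbb E\,\iota(C)\le c/\tau.$$

Hence $c=\Omega(\tau s_0)=\Omega(n^2/\alpha^2)$. □

## IV. LOWER BOUND FOR ESTIMATING THE OPTIMUM

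The instances of Theorem 2 are useless for estimation, since their optimum is known in advance up to a constant factor. We need two distributions whose optima differ by a factor $\alpha$. An algorithm can afford to store many full neighborhoods on each side of the graph, so these must not reveal the distribution.

We first show that a small memory acts like a sparse set of queries. We then construct distributions that such queries cannot distinguish.

### A. From Small Memory to a Sparse Spectrum

Let $B=n^3$, and let $x$ be uniform in $\mathbb Z_B^{U\times V}$. For a *frequency* $\xi\in\mathbb Z_B^C$, write

$$\chi_\xi(y)=\exp\Big(\frac{2\pi\mathrm i}{B}\sum_{e\in C}\xi_ey_e\Big),$$

and let $|\xi|$ be the number of nonzero coordinates of $\xi$.

**Lemma 2:** Fix $M$ and $C$. There is a probability distribution $\sigma$ on frequencies, depending only on $M$ and $C$, with the following properties.

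(I) $\mathbb E_{\xi\sim\sigma}|\xi|\le\iota(C)\,|C|$.

(II) Let $\mathcal D_0,\mathcal D_1$ be distributions on $\mathbb Z_B^C$. Let $G_\xi:\mathbb Z_B^C\to\mathbb C$ be functions such that

$$\mathbb E_{\mathcal D_0}\big[G_\xi\overline{G_{\xi'}}\big]=\mathbb E_{\mathcal D_1}\big[G_\xi\overline{G_{\xi'}}\big]\qquad\text{for all }\xi,\xi'.\tag{2}$$

For a $\{0,1\}$-valued test $T$, let $P_b=\Pr[T(M(x),x_C-z)=1]$, where $z\sim\mathcal D_b$ is independent of $x$. Then

$$|P_1-P_0|\le2(\eta_0+\eta_1),\qquad\text{where }\ \eta_b^2=\mathbb E_{\xi\sim\sigma}\,\mathbb E_{z\sim\mathcal D_b}|\chi_\xi(z)-G_\xi(z)|^2.$$

*Proof:* For each value $m$ of $M$, let $\psi_m(y)=\sqrt{\Pr[M=m\mid x_C=y]}$, with Fourier expansion $\psi_m=\sum_\xi\hat\psi_m(\xi)\chi_\xi$. Set $\sigma(\xi)=\sum_m|\hat\psi_m(\xi)|^2$. By Parseval's identity, $\sigma$ has total mass $1$.

(I) For $e\in C$, Parseval's identity also gives

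$$\Pr_\sigma[\xi_e\ne0]=\sum_m\mathbb E\,\mathrm{Var}_{y_e}(\psi_m).$$

The variance is at most the mean squared distance from any function that does not depend on $y_e$. Take this function to be $\sqrt{\Pr[M=m\mid x_{C\setminus\{e\}}=y_{C\setminus\{e\}}]}$. The inequality $\sum_m(\sqrt{p_m}-\sqrt{q_m})^2\le\mathrm{KL}(p\,\|\,q)$ then yields

$$\Pr_\sigma[\xi_e\ne0]\le I\big(M;x_e\mid x_{C\setminus\{e\}}\big).$$

Summing over $e$ proves (I).

(II) For functions of $(z,y,m)$, define $\|F\|_b^2=\mathbb E_{z\sim\mathcal D_b}\mathbb E_y\sum_m|F(z,y,m)|^2$, with $y$ uniform. Let

$$\Phi=\psi_m(y+z)=\sum_\xi\hat\psi_m(\xi)\chi_\xi(y)\chi_\xi(z),\qquad\tilde\Phi=\sum_\xi\hat\psi_m(\xi)\chi_\xi(y)G_\xi(z).$$

Given $z$, the vector $y=x_C-z$ is uniform, so $P_b=\|T\Phi\|_b^2$, where $T=T(m,y)$. Expanding the square and using (2) shows that $\|T\tilde\Phi\|_0=\|T\tilde\Phi\|_1$. Parseval's identity in $y$ gives $\|\Phi-\tilde\Phi\|_b=\eta_b$. By the triangle inequality, $|\sqrt{P_1}-\sqrt{P_0}|\le\eta_0+\eta_1$. Multiplying by $\sqrt{P_1}+\sqrt{P_0}\le2$ proves (II). □

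### B. The Hard Distributions

Fix $1\le\alpha\le\sqrt n$, and set

$$t=\lceil2\log_2n\rceil,\qquad d=200t,\qquad K=2d+1,$$

$$h=\lceil103\,\alpha K^6\rceil,\qquad k=K^4h,\qquad p=\lfloor n/(2k)\rfloor,\qquad a=ph,\qquad\tau=pK^5.$$

For large $n$, we have $p\ge n^{1/3}$ and $a,\tau\le pk\le n/2$. All $o(1)$ terms below are uniform in $\alpha$.

**Lemma 3:** There are distributions $\mu_0,\mu_1$ on $[0,1]$ with equal moments of every order up to $2d$, such that $\mu_0$ is supported on $[K^{-2},1]$ and $\mu_1(\{0\})\ge1/K$.

*Proof:* Let $Z+K$ be binomial with parameters $2K$ and $1/2$. Finite differences of order $2K$ annihilate polynomials of smaller degree, so $\mathbb E[(-1)^ZZ^{2i}]=0$ for $0\le i\le K-1=2d$. In particular, $Z$ is even with probability $1/2$.

Let $\mu_0$ and $\mu_1$ be the laws of $(Z/K)^2$ given that $Z$ is odd and even, respectively. The identity above says that their moments agree. The support claim is immediate, and $\mu_1(\{0\})=2\binom{2K}{K}4^{-K}\ge1/K$. □

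We use Lemma 3 twice: first to hide the type of a node of $U$, and then to hide how often each type occurs.

*Node types:* Let $I\subseteq V$ have $h$ nodes. A node $u$ of *type* $i\in\{0,1\}$ chooses its neighbors in $I$ as follows. It draws $\zeta\sim\mu_i$ and sets $\theta=\zeta+(1-\zeta)/h$, so that $1/h\le\theta\le1$. With probability $1/(h\theta)$, it is *active* and joins each node of $I$ independently with probability $\theta$. Otherwise, it has no neighbor in $I$.

Any $j\ge1$ given nodes of $I$ are all adjacent to $u$ with probability $\mathbb E[\theta^{j-1}]/h$. The types have the following properties.

- **(P1)** For either type, each edge is present with probability $1/h$.
- **(P2)** The joint law of any $2d$ or fewer edge indicators of $u$ is the same for both types. This follows from the formula above, Lemma 3, and inclusion–exclusion.
- **(P3)** A node of type 0 is active with probability at most $K^2/h$, since $\theta\ge\zeta\ge K^{-2}$.
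- **(P4)** A node of type 1 has a given $v$ as its only neighbor in $I$ with probability at least $K^{-1}h^{-1}(1-1/h)^{h-1}\ge1/(eKh)$.

*Blocks:* Given $C$, a *layout* consists of a partition of $V_0$ into sets $I_1,\dots,I_p$ of size $h$, and disjoint sets $J_1,\dots,J_p\subseteq U_0$ of size $k$. For a fixed layout and $b\in\{0,1\}$, we define $\mathcal D_b$ by doing the following independently for each block $g=1,\dots,p$:

1. Draw $\lambda_g\sim\mu_b$.
2. Independently give each $u\in J_g$ type 1 with probability $\lambda_g$, and type 0 otherwise.
3. Let each $u\in J_g$ independently choose its neighbors in $I_g$ according to its type.

The outcome is the indicator vector $z\in\{0,1\}^C$ of the chosen edges. Let $\mathcal G(z)$ be the graph with unit weights whose edges are the chosen edges and all pairs outside $C$.

**Lemma 4:** Fix $C$ and a layout. Under $\mathcal D_0$, the graph $\mathcal G(z)$ has $\mathrm{OPT}=1$ with probability $1-o(1)$. Under $\mathcal D_1$, it has $\mathrm{OPT}>\alpha$ with probability at least $0.99-o(1)$.

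*Proof:* Under $\mathcal D_0$, every $\lambda_g$ is at least $K^{-2}$. By (P4), the probability that a node $v\in I_g$ has no neighbor in $J_g$ that is private within $V_0$ is at most

$$\exp\big(-k/(eK^3h)\big)=e^{-K/e}\le n^{-2}.$$

If every node of $V_0$ has such a neighbor, then $|N(S)|\ge|S|$ for all $S\subseteq V_0$. Every other $S\subseteq V$ has $N(S)=U$. Hence $\mathrm{OPT}=1$, attained by $V$.

Under $\mathcal D_1$, let $f$ be the number of blocks with $\lambda_g=0$. It is binomial with mean at least $p/K$, so $f\ge p/(2K)$ with probability $1-o(1)$. In this case, $\tau\le2fK^6$.

Let $S$ be the union of the sets $I_g$ of these blocks. Given the $\lambda_g$, the expected number of active nodes in these blocks is at most $fkK^2/h=fK^6$, by (P3). With probability at least $0.99$, there are at most $100fK^6$ of them. All other neighbors of $S$ lie in $U\setminus U_0$. Therefore,

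$$\frac{|S|}{|N(S)|}\ge\frac{fh}{100fK^6+\tau}\ge\frac h{102K^6}>\alpha.\qquad\square$$

### C. Sparse Frequencies Do Not Distinguish the Distributions

Fix a layout and a frequency $\xi$. For $u\in J_g$, let $r_u$ be the number of $v\in I_g$ with $\xi_{uv}\ne0$. Call $u$ *wide* if $r_u>d$, and let $W_g$ be the set of wide nodes in $J_g$. We say that $\xi$ is *good* for the layout if

$$\sum_{u\in W_g}\min\{1,r_u/h\}\le9t\qquad\text{for every block }g.\tag{3}$$

**Lemma 5:** If $|\xi|\le|C|/k$, then $\xi$ is good for a uniformly random layout with probability at least $1-2/n$.

*Proof:* Let $X$ be the sum of a sample drawn without replacement from numbers in $[0,1]$, with $\mathbb EX\le\nu$. Sampling with replacement can only increase the expectation of a convex function of $X$ [5, Theorem 4]. Since $2^s\le1+s$ on $[0,1]$, we get $\mathbb E\,2^X\le e^\nu$, and hence

$$\Pr[X>2\nu+t]\le2^{-t}.\tag{4}$$

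Fix $g$. For $v\in V_0$, let $\delta_v$ be the fraction of $u\in U_0$ with $\xi_{uv}\ne0$. The average of the $\delta_v$ is at most $1/k$. Thus,

$$Y=\sum_{v\in I_g}\min\{1,k\delta_v/h\}$$

has mean at most $1$. By (4), $Y\le2t$ except with probability $2^{-t}$.

Fix an $I_g$ with $Y\le2t$. This defines $r_u$ for every $u\in U_0$. Let $I'=\{v\in I_g:k\delta_v/h<1\}$, so that $|I_g\setminus I'|\le2t$. Let $r'_u$ count the $v\in I'$ with $\xi_{uv}\ne0$. If $r_u>d$, then $r'_u\ge r_u-2t\ge r_u/2$.

The set $J_g$ is a uniformly random $k$-subset of $U_0$, independent of $I_g$. Hence the sum in (3) has mean at most

$$\frac k{|U_0|}\sum_{u\in U_0}\frac{2r'_u}h=2\sum_{v\in I'}\frac{k\delta_v}h\le2Y\le4t.$$

By (4), it exceeds $9t$ with probability at most $2^{-t}$. A union bound over the blocks gives failure probability at most $2p\,2^{-t}\le2/n$. □

**Lemma 6:** For every layout, there are functions $G_\xi$ satisfying (2) such that $G_\xi=0$ if $\xi$ is not good, and

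$$\|\chi_\xi-G_\xi\|_{L^2(\mathcal D_b)}\le2/n\qquad(b=0,1)$$

if $\xi$ is good.

*Proof:* Let $\xi$ be good. For $u\in J_g$, let $\chi_u$ be the character given by the coordinates of $\xi$ in $\{u\}\times I_g$. Since $z$ vanishes outside the blocks, $\chi_\xi(z)=\prod_g\chi^g(z)$, where

$$\chi^g=\prod_{u\in J_g}\chi_u=\prod_{u\in J_g\setminus W_g}\chi_u\cdot\sum_{A\subseteq W_g}\ \prod_{u\in A}(\chi_u-1).$$

Define $G_\xi^g$ by keeping only the terms with $|A|\le d$, and set $G_\xi=\prod_gG_\xi^g$.

*Condition (2):* It suffices to consider good $\xi,\xi'$ and, since the blocks are independent, a single block $g$. The product $G_\xi^g\overline{G_{\xi'}^g}$ is a sum of terms indexed by pairs $A,A'$ with $|A|,|A'|\le d$. Each term has the form $\prod_{u\in J_g}F_u$, where $F_u$ depends only on the edges of $u$.

Given $\lambda_g$, these factors are independent, and the expectation of each is an affine function of $\lambda_g$. If $u\notin A\cup A'$, then $F_u$ depends on at most $2d$ edge indicators, so this affine function is constant by (P2). The conditional expectation of the term is therefore a polynomial in $\lambda_g$ of degree at most $2d$. By Lemma 3, it has the same mean under $\mu_0$ and $\mu_1$.

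*Approximation error:* Let $X$ count the nodes $u\in W_g$ for which $z_{uv}=1$ and $\xi_{uv}\ne0$ for some $v\in I_g$. For all other wide nodes, $\chi_u-1=0$. Since $|\chi_u-1|\le2$,

$$|\chi^g-G_\xi^g|\le\sum_{j>d}\binom Xj2^j\le2^{-d}\sum_j\binom Xj4^j=2^{-d}5^X.$$

Given $\lambda_g$, the variable $X$ is a sum of independent indicators. By (P1) and (3), its conditional mean is at most $9t$. Thus $\mathbb E\,25^X\le e^{24\cdot9t}$, and

$$\|\chi^g-G_\xi^g\|_{L^2(\mathcal D_b)}\le2^{-200t}e^{108t}\le2^{-t}\le n^{-2}.$$

Finally, expand $G_\xi=\prod_g\big(\chi^g+(G_\xi^g-\chi^g)\big)$. The $L^2$ norms of independent factors multiply, and $|\chi^g|=1$. Hence

$$\|\chi_\xi-G_\xi\|_{L^2(\mathcal D_b)}\le(1+n^{-2})^p-1\le2/n.\qquad\square$$

### D. The Lower Bound

We can now combine the lemmas.

**Theorem 3:** Let $1\le\alpha\le\sqrt n$. On streams with deletions and amounts of at most $n^3$, every one-pass algorithm that distinguishes unit-weight instances with $\mathrm{OPT}=1$ from those with $\mathrm{OPT}>\alpha$ needs

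$$\Omega\!\left(\frac{n^2}{\alpha^2\log^{15}n}\right)$$

bits. In particular, this holds for every one-pass algorithm that $\alpha$-estimates OPT.

*Proof:* Suppose that the algorithm uses $c\le n\tau/(10^4k)$ bits. Say that it *accepts* when it reports $\mathrm{OPT}>\alpha$.

Draw a random rectangle $C$, a random layout, and $z\sim\mathcal D_b$. Independently, draw $x$ uniformly from $\mathbb Z_B^{U\times V}$. Let $y=x_C-z$ modulo $B$, and identify $\mathbb Z_B$ with $\{0,\dots,B-1\}$. The stream has two parts:

1. Add $x_e$ to each pair $e$.
2. Subtract $y_e$ from each $e\in C$, and add $1$ to each $e\notin C$.

With probability at least $1-n^2/B=1-1/n$, no $x_e$ is zero. Then $y_e=x_e-z_e$ as integers, the stream is legal, and its final graph is $\mathcal G(z)$. On illegal streams, any behavior other than accepting counts as rejecting. By Lemma 4, the acceptance probability is at most $1/3+o(1)$ for $b=0$, and at least $2/3-0.01-o(1)$ for $b=1$.

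Now fix the random bits of the algorithm arbitrarily. The first part of the stream is always legal, so the memory after it is a function $M(x)$ with at most $2^c$ values. For fixed $C$, the answer is a test $T(M(x),y)$. For each $C$ and each layout, apply Lemma 2 with the functions of Lemma 6. We have

$$\eta_b^2\le\Pr_{\xi\sim\sigma}[\xi\text{ is not good}]+4/n^2.$$

By Lemma 2(I) and Markov's inequality, $\Pr_\sigma[|\xi|>|C|/k]\le k\,\iota(C)$. The distribution $\sigma$ does not depend on the layout, so Lemma 5 applies to all remaining frequencies. Averaging over the layout and over $C$, and using Lemma 1, we obtain

$$\mathbb E\,\eta_b^2\le\frac{2ck}{n\tau}+\frac2n+\frac4{n^2}\le2\cdot10^{-4}+o(1).$$

Thus $\mathbb E\,\eta_b\le0.015$ for large $n$. By Lemma 2(II), the two acceptance probabilities differ by at most $0.06$. This holds for every choice of the random bits, and hence on average, which is a contradiction.

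It follows that $c>n\tau/(10^4k)=\Omega(n^2K^5/k^2)$. The stated bound follows from $k=\Theta(\alpha K^{10})$ and $K=\Theta(\log n)$. Finally, an $\alpha$-estimate distinguishes the two cases, since it is at most $1$ in the first and greater than $1$ in the second. □

## V. APPLICATIONS

*Money Laundering Detection:* The multi-target problem MHNSN of [1] adds a third layer $W$ of target accounts. Its denominator counts the neighbors of $S$ in both $U$ and $W$.

**Corollary 1:** Let each layer have at most $n$ nodes, and let $1\le\alpha\le\sqrt n/2$. In the model of Section I, both $\alpha$-finding and $\alpha$-estimating for MHNSN take $\tilde\Theta(n^2/\alpha^2)$ bits. The lower bounds hold with a single target.

*Proof:* For the upper bound, run SampleSolve with $U\cup W$ as one side and $2n$ in place of $n$. Its analysis uses only upper bounds on the sizes of the sides. For the lower bounds, join one target to all of $V$. This decreases the value of each set by a factor of at most $2$, so Theorems 2 and 3 apply with $2\alpha$. □

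*Load Balancing:* View $V$ as clients and $U$ as servers. By Hall's theorem, the smallest possible maximum load is $\lceil\mathrm{OPT}\rceil$ for unit weights (see [6, Proposition 2.1]). Theorem 3 therefore also applies to distinguishing graphs with a perfect matching from graphs in which every assignment gives some server more than $\alpha$ clients.

## VI. RELATED WORK

*Related Problems:* Harb et al. [7] gave faster practical solvers for HNSN, which also store the graph. The densest subgraph problem is the case in which all nodes of $V$ have degree $2$. When these nodes are inserted and deleted together with both their edges, it has a one-pass $(1+\epsilon)$-approximation in $\tilde O(|U|/\epsilon^2)$ space [8]. Bahmani et al. [2] proved an $\Omega(n/\alpha^2)$ lower bound for it, which also holds without deletions.

The closest work concerns load balancing. For insertion-only streams and $\tilde O(n)$ space, Konrad and Rosén [9] gave an $O(\sqrt n)$-approximation, and Assadi et al. [6] ruled out a factor of $n^{1/4-o(1)}$. Hoppenworth et al. [10] study the associated sparsifiers further. The streaming lower bound of [6] needs no deletions, but it concerns computing an assignment. Theorem 3 uses deletions, applies to the value alone, and is nearly tight for every $\alpha\le\sqrt n$.

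For maximum matching, exact computation needs $\Omega(n^2)$ bits [11]. With deletions, Assadi, Khanna, and Li [12] proved that estimating the matching size within $1+\epsilon$ needs $n^{2-O(\epsilon)}$ bits. Their lower bounds for large factors are at most linear in $n$. Dark and Konrad [4] proved optimal lower bounds for finding approximate matchings and vertex covers with deletions. Lemma 1 and the outline of Theorem 2 adapt their method.

*Related Techniques:* Turnstile lower bounds are often proved by first reducing to linear sketches [13]. Lemma 2 works directly with the memory state, so a stream of $2n^2$ updates suffices. It combines the square-root embedding of message distributions, as used by Bar-Yossef et al. [14], with an argument in the spirit of the polynomial method for quantum queries [15].

Moment matching, including the reweighting by $1/\theta$ in our node types, comes from lower bounds for support size estimation [16], [17]. Placing the masses of Lemma 3 at squares resembles Špalek's dual polynomial for OR [18]. Our contribution is the two-level construction, together with Lemmas 2, 5, and 6, which show that it defeats arbitrary one-pass algorithms.

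## VII. CONCLUSION

For $1\le\alpha\le\sqrt n$, approximating HNSN within a factor $\alpha$ in one pass with deletions takes $\tilde\Theta(n^2/\alpha^2)$ bits, even if only the optimal value is required. Up to polylogarithmic factors, no method uses less memory than solving the LP of [1] on a node sample and comparing the result with the trivial candidates.

Both lower bounds use deletions, and the bound for estimation also uses amounts larger than $1$. We leave open whether that bound holds for simple streams, and what the exact power of $\log n$ is.
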